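\documentclass[conference,10pt,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite,microtype}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}{Definition}

\newcommand{\MT}{{M_\mathrm{T}}}
\newcommand{\MR}{{M_\mathrm{R}}}
\newcommand{\Herm}{\mathrm{H}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\setT}{\mathcal{T}}
\newcommand{\setF}{\mathcal{F}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Proof of Mismatched State Evolution\\ in Large I.I.D.\ Gaussian MIMO Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
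We give a short proof of the state-evolution theorem of Jeon, Maleki, and Studer for data detection with a mismatched prior in large multiple-input multiple-output (MIMO) systems. The theorem concerns i.i.d.\ complex Gaussian channels, a fixed number of iterations, a well-posed tuning stage, and a posterior mean that is Lipschitz continuous uniformly in the tuning parameter. We take a QR decomposition of the channel matrix along the directions visited by the algorithm, and then carry out an induction on two vectors of fixed dimension. The argument needs no covariances between iterations, no inversion of Gram matrices, and no comparison with an auxiliary algorithm. It applies directly to the complex-valued detector, including its data-driven tuning and its empirical Onsager term, and yields almost sure convergence.
\end{abstract}

\section{Introduction}
A receiver in a multiple-input multiple-output (MIMO) system with $\MT$ transmit and $\MR$ receive antennas observes
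\begin{align*}
\bv y=\bv H\bv s_0+\bv n
\end{align*}
and must estimate the data vector $\bv s_0\in\CC^{\MT}$. It knows the channel matrix $\bv H\in\CC^{\MR\times\MT}$, but not the noise $\bv n\sim\CN(\bv 0,N_0\bv I)$. Detectors based on approximate message passing (AMP) \cite{DMM,JGMS} alternate between a matched filter and an entry-wise posterior mean. Jeon, Maleki, and Studer \cite{JMS} proposed to compute this mean from a mismatched prior, chosen for ease of implementation, and to tune its variance parameter in every iteration.

Their analysis rests on the mismatched state-evolution (SE) theorem \cite[Thm.~1]{JMS}. For large i.i.d.\ Gaussian channels and a Lipschitz posterior mean, it states that each iteration sees the data in additive Gaussian noise, whose variance obeys a scalar recursion. The theorem is obtained in \cite{JMS} as an instance of the general result of Bayati and Montanari \cite{BM}. Although the statement involves one variance per iteration, the proof in \cite{BM} has to determine the joint limit of all iterates.

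\subsection{Contributions}
We prove the mismatched SE theorem without appealing to any result on AMP. Its hypotheses are made precise in Definitions~\ref{def:limit} and~\ref{def:lip}: an i.i.d.\ Gaussian channel, one Lipschitz constant for all admissible parameters, and a well-posed tuning stage.

The proof uses two observations. First, the residual update is linear, so a single QR decomposition, with a single family of Gaussian vectors, describes the products with both $\bv H$ and $\bv H^\Herm$. Second, the coordinates of the iterates in this decomposition never have to be computed, or even shown to converge. It suffices to show that the residual and the estimation error have asymptotically the \emph{same} coordinates, and to track their norm. Each induction step then takes one Gaussian integration by parts.

\subsection{Relevant prior art}
The proof in \cite{BM} builds on the conditioning technique of Bolthausen \cite{Bolthausen}; see \cite{FVRS} for an exposition. It inverts the Gram matrices of the iterates and must keep them non-singular in the limit. Berthier, Montanari, and Nguyen \cite{BMN} analyze an auxiliary recursion under a non-degeneracy assumption, compare it with AMP, and remove the assumption by a perturbation. The simplest general proof known to us is that of Reeves \cite{Reeves}. It couples the iterates to a Gaussian process built from the Cholesky factor of the covariance between iterations. Its error bounds take this covariance to be positive definite and use a stability estimate for the recursion. None of these inversion, comparison, or perturbation steps occurs below. A different route, by Stein's method, is developed in \cite{GSS} for the Sherrington--Kirkpatrick model and requires bounds on higher derivatives of the iterates.

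The closest work is that of Li and Wei \cite{LW}. They orthogonalize the iterates and write each as a combination of i.i.d.\ Gaussian vectors, with random coefficients of known norm, plus a remainder. We use this idea. Their analysis has two Gaussian families and controls the remainders by concentration and covering arguments; here, one family and one law of large numbers suffice. Related representations appear in \cite{Lu,CGOC}. Our Lemma~\ref{lem:qr} is an adaptive form of Bartlett's decomposition \cite{Bartlett}, of the kind used for query lower bounds in \cite{BHSW}, and its proof is a form of Gaussian conditioning. Treating the noise as an extra matrix column is also a known device; see, e.g., \cite{OTH}. Data-driven parameters were studied in \cite{KRFU,MMB}, and complex-valued AMP is reduced to a real-valued system in \cite{KMCP}.

Several of these works prove more than the theorem of \cite{JMS}, such as finite-size bounds or results for non-separable functions. We do not address those extensions.

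\subsection{Notation}
Vectors and matrices are set in boldface. We write $x^*$ for the complex conjugate, $\bv H^\Herm$ for the adjoint, $\|\cdot\|$ for the Euclidean or spectral norm, and $\langle\bv x\rangle$ for the average of the entries of~$\bv x$. Scalar functions act entry-wise. The variable $Z\sim\CN(0,1)$ is independent of everything else. Unless stated otherwise, limits and $o(1)$ terms refer to $\MT\to\infty$.

\section{Mismatched Complex Bayesian AMP}
We first recall the algorithm of \cite{JMS} and then state the theorem.

\subsection{The mcB-AMP algorithm}
Let $S_0$ follow the true prior, with $0<\Var[S_0]<\infty$; this includes all communication constellations. Let $\tilde S$ follow the mismatched prior, which may be any probability distribution on $\CC$. For $\tau>0$, the mismatched posterior mean is
\begin{align*}
\F(s,\tau)=\frac{\E[\tilde S e^{-|s-\tilde S|^2/\tau}]}{\E[e^{-|s-\tilde S|^2/\tau}]}.
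\end{align*}
Whenever $\tau=0$ is admitted, $\F(s,0)$ denotes the limit as $\tau\to0$, as in \cite{JMS}. The mean-squared error (MSE) function is
\begin{align*}
\Psi(\sigma^2,\tau)=\E\big[|\F(S_0+\sigma Z,\tau)-S_0|^2\big].
\end{align*}

We write $\F'=\frac12(\partial_x-i\partial_y)\F$ for the derivative in $s=x+iy$. For $\tau>0$, differentiation under the expectation shows that the real Jacobian of $\F$ is $2/\tau$ times the posterior covariance matrix. Hence $\F'$ is the posterior variance divided by $\tau$:
\begin{align}\label{eq:deriv}
\F'(s,\tau)=\frac{\E[|X|^2e^{-|X|^2}]}{\E[e^{-|X|^2}]}
-\bigg|\frac{\E[Xe^{-|X|^2}]}{\E[e^{-|X|^2}]}\bigg|^2,
\end{align}
where $X=(\tilde S-s)/\sqrt\tau$. For $\tau=0$, we set $\F'=0$ wherever $\F$ is not differentiable.

Fix non-empty closed sets $\setT_t\subseteq[0,\infty)$ of admissible parameters. The mismatched complex Bayesian AMP (mcB-AMP) algorithm starts from $s^1_i=\E[S_0]$ for all $i$, $\bv r^0=\bv 0$, and $b_0=0$. For $t=1,2,\ldots$, it computes
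\begin{align}
\bv r^t&=\bv y-\bv H\bv s^t+b_{t-1}\bv r^{t-1},\nonumber\\
\bv z^t&=\bv s^t+\bv H^\Herm\bv r^t,\qquad \tilde\sigma_t^2=\|\bv r^t\|^2/\MR,\nonumber\\
\tau^t&\in\argmin_{\tau\in\setT_t}\Psi(\tilde\sigma_t^2,\tau),\label{eq:tune}\\
\bv s^{t+1}&=\F(\bv z^t,\tau^t),\qquad b_t=\beta\langle\F'(\bv z^t,\tau^t)\rangle.\nonumber
\end{align}
Here, $\beta=\MT/\MR$, and $b_t$ is the Onsager coefficient. The optimally-tuned algorithm of \cite{JMS} has $\setT_t=[0,\infty)$. Singleton sets give predetermined parameters, as in \cite[Thm.~1]{JMS2}.

\subsection{Decoupling property and state evolution}
The mismatched SE recursion starts from $\sigma_1^2=N_0+\beta\Var[S_0]$ and reads
\begin{align}
\gamma_t^2&\in\argmin_{\gamma^2\in\setT_t}\Psi(\sigma_t^2,\gamma^2),\label{eq:gamma}\\
\sigma_{t+1}^2&=N_0+\beta\Psi(\sigma_t^2,\gamma_t^2).\label{eq:se}
\end{align}
The next two definitions fix the meaning of the hypotheses.

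\begin{defi}\label{def:limit}
In the \emph{large-system limit}, $\MT\to\infty$ while $\beta>0$ and $N_0\ge0$ stay fixed. For each size, $\bv H$, $\bv n$, and $\bv s_0$ are independent, $\bv H$ has i.i.d.\ $\CN(0,1/\MR)$ entries, and $\bv s_0$ consists of the first $\MT$ terms of a sequence of i.i.d.\ copies of~$S_0$.
\end{defi}

\begin{defi}\label{def:lip}
The function $\F$ is \emph{Lipschitz continuous} if, for some $L$, the map $\F(\cdot,\tau)$ is $L$-Lipschitz for every admissible~$\tau$. The tuning is \emph{well posed} if the minima in \eqref{eq:tune} and \eqref{eq:gamma} are attained, and the minimum in \eqref{eq:gamma} is not also approached along a sequence $\gamma^2\to\infty$.
\end{defi}

The statement in \cite{JMS} does not spell out the dependence of $L$ on $\tau$ or the sense in which the minimizers exist; Definition~\ref{def:lip} is our reading of both. Minimizers need not be unique, and ties may be broken by any measurable rule. The condition at infinity is used only if some $\tau^t$ comes arbitrarily close to zero, and it is vacuous for predetermined parameters. Section~\ref{sec:priors} verifies Definition~\ref{def:lip} for both priors of \cite{JMS}.

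\begin{thm}[Mismatched SE {\cite[Thm.~1]{JMS}}]\label{thm:se}
Suppose that $\F$ is Lipschitz continuous and the tuning is well posed. In the large-system limit, the decoupled noise variance of mcB-AMP follows \eqref{eq:gamma}--\eqref{eq:se}. That is, almost surely, for every fixed $t\ge1$,
\begin{align}\label{eq:decouple}
\langle\psi(\bv s_0,\bv z^t)\rangle\to\E[\psi(S_0,S_0+\sigma_tZ)]
\end{align}
for all continuous $\psi:\CC^2\to\mathbb R$ of at most quadratic growth. Moreover, $\tilde\sigma_t^2\to\sigma_t^2$ and $\langle|\bv s^{t+1}-\bv s_0|^2\rangle\to\Psi(\sigma_t^2,\gamma_t^2)$.
\end{thm}

\section{State Evolution via a QR Decomposition}\label{sec:proof}
We now state two lemmas, neither of which uses any property of $\F$ beyond measurability, and deduce Theorem~\ref{thm:se}. Throughout, $T$ is a fixed number of iterations and $\MT,\MR\ge T$.

\subsection{Decomposition of the channel matrix}
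Write $\bv n=\sqrt{\MR N_0}\,\bv h$, where $\bv h\sim\CN(\bv 0,\bv I/\MR)$ is independent of $(\bv H,\bv s_0)$, and put
\begin{align*}
\bv A=[\,\bv H\;\;\bv h\,],\qquad
\bv q^t=\begin{bmatrix}\bv s_0-\bv s^t\\ \sqrt{\MR N_0}\end{bmatrix}.
\end{align*}
Then $\bv A$ has i.i.d.\ $\CN(0,1/\MR)$ entries, and
\begin{align}
\bv r^t&=\bv A\bv q^t+b_{t-1}\bv r^{t-1},\label{eq:r}\\
\bv z^t-\bv s_0&=[\bv A^\Herm\bv r^t-\bv q^t]_{1:\MT},\label{eq:z}
\end{align}
where the subscript selects the first $\MT$ entries. The following lemma, with proof in Appendix~\ref{app:qr}, describes $\bv A$ along the directions that the algorithm visits.

\begin{lem}\label{lem:qr}
After adjoining independent randomness, there are matrices $\bv U$, $\bv V$, and $\bv G$, each with $T$ columns, such that:
\begin{enumerate}
\item $\bv U$ and $\bv V$ have orthonormal columns, and their ranges contain $\bv r^1,\ldots,\bv r^T$ and $\bv q^1,\ldots,\bv q^T$, respectively;
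\item $\bv G\in\CC^{\MT\times T}$ has i.i.d.\ $\CN(0,1)$ entries and is independent of $\bv s_0$;
\item almost surely,
\begin{align}\label{eq:qr}
\bv A^\Herm\bv U=\bv V+\frac1{\sqrt{\MR}}\begin{bmatrix}\bv G\\ \bv 0\end{bmatrix}+\bDelta,\quad \|\bDelta\|\to0.
\end{align}
\end{enumerate}
\end{lem}

\subsection{Empirical averages as expectations}
The second lemma, with proof in Appendix~\ref{app:lln}, is the law of large numbers for the i.i.d.\ rows of $[\,\bv s_0\;\bv G\,]$.

\begin{lem}\label{lem:lln}
For almost every realization of the sequence $(\bv s_0,\bv G)$, there is an auxiliary probability space with the following property. It carries independent variables $S_0$ and $W_1,\ldots,W_T\sim\CN(0,1)$ and, for each $\MT$, an index $\ell$ that is uniform on $\{1,\ldots,\MT\}$, such that
\begin{align*}
(s_{0\ell},G_{\ell1},\ldots,G_{\ell T})\to(S_0,W_1,\ldots,W_T)\quad\text{in }L^2.
\end{align*}
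\end{lem}

\subsection{Proof of Theorem~\ref{thm:se}}
Fix a realization for which both lemmas hold. All quantities computed by the algorithm are now deterministic sequences indexed by $\MT$. Expectations refer to the auxiliary space, so that $\langle\bv x\rangle=\E[x_\ell]$. We write $X\approx Y$ if $\E[|X-Y|^2]\to0$.

Define the coordinate vectors $\bv a^t,\bv c^t\in\CC^T$ by
\begin{align*}
\bv q^t=\sqrt{\MR}\,\bv V\bv a^t,\qquad \bv r^t=\sqrt{\MR}\,\bv U\bv c^t.
\end{align*}
Thus, $\|\bv a^t\|^2=N_0+\beta\langle|\bv s_0-\bv s^t|^2\rangle$ and $\|\bv c^t\|=\tilde\sigma_t$. Inserting \eqref{eq:qr} into \eqref{eq:r}, multiplied by $\bv U^\Herm$, and into \eqref{eq:z} gives
\begin{align}
\bv c^t-\bv a^t&=\frac{\bv G^\Herm(\bv s_0-\bv s^t)}{\MR}+b_{t-1}\bv c^{t-1}+\bDelta^\Herm\bv V\bv a^t,\label{eq:c}\\
\bv z^t-\bv s_0&=\bv G\bv c^t+\sqrt{\MR}\,[\bv V(\bv c^t-\bv a^t)+\bDelta\bv c^t]_{1:\MT}.\label{eq:noise}
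\end{align}
We show by induction on $t\le T$ that
\begin{align}\label{eq:ind}
\|\bv a^t\|\to\sigma_t\qquad\text{and}\qquad\bv c^t-\bv a^t\to\bv 0.
\end{align}
For $t=1$, Lemma~\ref{lem:lln} gives $\|\bv a^1\|\to\sigma_1$. The first term on the right of \eqref{eq:c} has entries tending to $\beta\E[W_k^*(S_0-\E[S_0])]=0$, so \eqref{eq:ind} holds. Now assume \eqref{eq:ind} up to some $t<T$.

\emph{Decoupling:} By \eqref{eq:ind}, we have $\tilde\sigma_t\to\sigma_t$; in particular, $\bv c^t$ is bounded. Hence \eqref{eq:noise} and Lemma~\ref{lem:lln} yield
\begin{align}\label{eq:Y}
z^t_\ell\approx Y_t:=S_0+\textstyle\sum_{k}c^t_kW_k.
\end{align}
Whatever the direction of $\bv c^t$, the pair $(S_0,Y_t)$ has the law of $(S_0,S_0+\tilde\sigma_tZ)$. Therefore $(s_{0\ell},z^t_\ell)$ converges in law to $(S_0,S_0+\sigma_tZ)$, and its second moments converge as well. This proves \eqref{eq:decouple}.

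\emph{MSE:} Since $\F$ is Lipschitz, \eqref{eq:Y} implies
\begin{align}\label{eq:err}
s_{0\ell}-s^{t+1}_\ell\approx S_0-\F(Y_t,\tau^t).
\end{align}
The right-hand side has second moment $\Psi(\tilde\sigma_t^2,\tau^t)$. For every $\tau\in\setT_t$, the triangle inequality in $L^2$ gives
\begin{align}\label{eq:psi}
\big|\Psi(\tilde\sigma_t^2,\tau)^{1/2}-\Psi(\sigma_t^2,\tau)^{1/2}\big|\le L|\tilde\sigma_t-\sigma_t|,
\end{align}
so the same bound holds for the minima over $\tau$. Consequently, $\langle|\bv s_0-\bv s^{t+1}|^2\rangle\to\Psi(\sigma_t^2,\gamma_t^2)$, and $\|\bv a^{t+1}\|\to\sigma_{t+1}$.

\emph{Onsager term:} For a Lipschitz function $f$, Gaussian integration by parts reads $\E[Z^*f(Z)]=\E[f'(Z)]$. We apply it in the variable $W_k$. Together with \eqref{eq:err}, it gives
\begin{align}
\frac{[\bv G^\Herm(\bv s_0-\bv s^{t+1})]_k}{\MR}
&=\beta\E\big[W_k^*(S_0-\F(Y_t,\tau^t))\big]+o(1)\nonumber\\
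&=-\bar b_tc^t_k+o(1),\label{eq:stein}
\end{align}
where $\bar b_t=\beta\E[\F'(Y_t,\tau^t)]$. Thus, \eqref{eq:c} becomes
\begin{align*}
\bv c^{t+1}-\bv a^{t+1}=(b_t-\bar b_t)\bv c^t+o(1),
\end{align*}
and it remains to check that
\begin{align}\label{eq:ons}
b_t-\bar b_t=\beta\E\big[\F'(z^t_\ell,\tau^t)-\F'(Y_t,\tau^t)\big]\to0.
\end{align}
All integrands in \eqref{eq:deriv} are bounded, so $\F'$ extends continuously to $\CC\times(0,\infty]$. It is therefore uniformly continuous on each compact set $\{|s|\le K\}\times[\varepsilon,\infty]$. Since $|\F'(\cdot,\tau^t)|\le L$ and $Y_t$ is bounded in $L^2$, \eqref{eq:ons} follows from \eqref{eq:Y} whenever $\liminf\tau^t>0$. The boundary case $\liminf\tau^t=0$, in which $\F'$ may be discontinuous, is treated in Appendix~\ref{app:zero}. This completes the induction and, as $T$ is arbitrary, the proof.\hfill$\square$

\section{Application to Mismatched Data Detection}\label{sec:priors}
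We finally verify Definition~\ref{def:lip} for the two priors of \cite{JMS}, with $\setT_t=[0,\infty)$ and $E_s=\E[|S_0|^2]$.

\subsection{Data detection with a Gaussian prior}
For $\tilde S\sim\CN(0,1)$, we have $\F(s,\tau)=s/(1+\tau)$, so $L=1$. The MSE function $(E_s\tau^2+\sigma^2)/(1+\tau)^2$ is minimized at $\tau=\sigma^2/E_s$. Its minimum $E_s\sigma^2/(E_s+\sigma^2)$ lies below its limit $E_s$ at infinity, so the tuning is well posed.

\subsection{Data detection with a hypercube prior}
Let the real and imaginary parts of $\tilde S$ be independent and uniform on $[-\alpha,\alpha]$. Conditioning a Gaussian on an interval does not increase its variance, so again $L=1$. The Jacobian of $\tau\F(\cdot,\tau)$ is twice the posterior covariance. It is uniformly bounded and tends to $\kappa\bv I$ as $\tau\to\infty$, where $\kappa=2\alpha^2/3$. Since $\F(0,\tau)=0$, dominated convergence gives
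\begin{align*}
\Psi(\sigma^2,\tau)=E_s-2\kappa E_s/\tau+o(1/\tau),\qquad\tau\to\infty.
\end{align*}
The continuous function $\Psi(\sigma^2,\cdot)$ thus takes values below its limit at infinity, and the tuning is well posed.

With $\setT_t=\{0\}$, Theorem~\ref{thm:se} also covers the sub-optimal zero-forcing and clipping detectors that \cite{JMS} derives from these priors.

\appendices

\section{Proof of Lemma~\ref{lem:qr}}\label{app:qr}
We construct the columns $\bv v_k$ and $\bv u_k$ one at a time, together with vectors $\bv x_k\in\CC^{\MR}$ and $\bv g_k\in\CC^{\MT+1}$. Let $\bv P_k$ and $\bv R_k$ project onto the orthogonal complements of $\bv v_1,\ldots,\bv v_k$ and $\bv u_1,\ldots,\bv u_k$, respectively. Let $\setF_k$ be the $\sigma$-field generated by $\bv s_0$ and $(\bv x_j,\bv g_j)_{j\le k}$, and let $\tilde{\bv A}$ be an independent copy of $\bv A$. We maintain two properties, which are trivial for $k=0$:
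\begin{itemize}
\item[(a)] For $j\le k$, the vectors $\bv v_j$, $\bv u_j$, and $\bv A^\Herm\bv u_j$ are $\setF_k$-measurable, and $\bv P_k\bv q^j=\bv 0$.
\item[(b)] Given $\setF_k$, the matrix $\bv R_k\bv A$ has the law of $\bv R_k\tilde{\bv A}\bv P_k$.
\end{itemize}
They imply $\bv R_k\bv A\bv q^j=\bv 0$, and hence $\bv R_k\bv r^j=\bv 0$, for $j\le k$. By \eqref{eq:r} and \eqref{eq:z}, the first $k$ iterations are then unchanged if $\bv A$ is replaced by the $\setF_k$-measurable matrix $(\bv I-\bv R_k)\bv A$. In particular, $\bv q^{k+1}$ is $\setF_k$-measurable.

Assume (a) and (b) for $k-1$. Let $\bv v_k$ be the normalization of $\bv P_{k-1}\bv q^k$. If this vector vanishes, take any $\setF_{k-1}$-measurable unit vector in the range of $\bv P_{k-1}$. Put
\begin{align*}
\bv x_k=\bv R_{k-1}\bv A\bv v_k,\quad
\bv u_k=\frac{\bv x_k}{\|\bv x_k\|},\quad
\bv B=\bv R_{k-1}\bv A\bv P_k,
\end{align*}
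so that $\bv R_{k-1}\bv A=\bv x_k\bv v_k^\Herm+\bv B$; note that $\bv x_k\ne\bv 0$ almost surely.

We use twice that orthogonal components of an i.i.d.\ Gaussian matrix are independent. Given $\setF_{k-1}$, the vector $\bv x_k$ is independent of $\bv B$. Given also $\bv x_k$, the vector $\bv B^\Herm\bv u_k\sim\CN(\bv 0,\bv P_k/\MR)$ is independent of $\bv R_k\bv B=\bv R_k\bv A$, which has the law of $\bv R_k\tilde{\bv A}\bv P_k$. With new independent variables $\xi_{jk}\sim\CN(0,1)$, set
\begin{align*}
\bv g_k=\sqrt{\MR}\,\bv B^\Herm\bv u_k+\textstyle\sum_{j\le k}\xi_{jk}\bv v_j.
\end{align*}
Then $\bv g_k\sim\CN(\bv 0,\bv I)$ is independent of $(\setF_{k-1},\bv x_k)$, and
\begin{align}\label{eq:col}
\bv A^\Herm\bv u_k=\|\bv x_k\|\bv v_k+\bv P_k\bv g_k/\sqrt{\MR}.
\end{align}
This proves (a) and (b) for $k$.

Let $\bv G$ consist of the first $\MT$ rows of $[\,\bv g_1\cdots\bv g_T\,]$. The first two claims of the lemma follow. For the third, note that $\MR\|\bv x_k\|^2$ is distributed as a sum of $\MR-k+1$ independent unit exponentials. Also, $\bv P_k\bv g_k$ differs from the zero-padded $k$th column of $\bv G$ by at most $|g_{k,\MT+1}|+\sum_{j\le k}|\xi_{jk}|$ in norm. By Chernoff's bound and the Borel--Cantelli lemma, almost surely $\|\bv x_k\|\to1$ and this difference is $o(\sqrt{\MR})$. Hence \eqref{eq:col} gives \eqref{eq:qr}.\hfill$\square$

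\section{Proof of Lemma~\ref{lem:lln}}\label{app:lln}
For each $\MT$, the rows of $[\,\bv s_0\;\bv G\,]$ are i.i.d.\ with the law $\mu$ of $(S_0,W_1,\ldots,W_T)$. Their empirical law $\mu_{\MT}$ converges weakly to $\mu$ almost surely, by Hoeffding's inequality and the Borel--Cantelli lemma applied to a countable convergence-determining family of bounded continuous functions. The second moments also converge, by the strong law for $\bv s_0$ and by Chernoff's bound for $\bv G$.

Skorokhod's theorem \cite[Thm.~6.7]{Billingsley} states that weakly convergent laws on a Euclidean space are the laws of almost surely convergent random vectors on a common probability space. We apply it to $\mu_{\MT}\to\mu$. Because the second moments converge, these vectors also converge in $L^2$. The rows are almost surely distinct, so a vector with law $\mu_{\MT}$ is the $\ell$th row for a uniformly distributed index $\ell$.\hfill$\square$

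\section{Proof of \eqref{eq:ons} in the Boundary Case}\label{app:zero}
This appendix lets us admit $\tau=0$ without assuming, as is done in \cite{FVRS}, that $\F'$ is continuous almost everywhere. We show that $\bv z^t$ contains new Gaussian noise, which smooths $\F'$. If $\tilde S$ is constant, then $\F'=0$ and there is nothing to prove, so assume it is not. We may use \eqref{eq:ind}--\eqref{eq:stein} for all iterations up to $t$, and we keep the notation of Appendix~\ref{app:qr}.

\emph{Step 1: the mean derivative does not vanish.} For $\sigma>0$ and admissible $\tau$, let
\begin{align*}
h(\sigma,\tau)=\E[\F'(S_0+\sigma Z,\tau)]=\tfrac1\sigma\E[Z^*\F(S_0+\sigma Z,\tau)].
\end{align*}
The second expression is continuous by dominated convergence. The first is positive for $\tau>0$. For $\tau=0$, take an independent copy $Z'$ of $Z$. Then $2\sigma\re h(\sigma,0)$ is the mean of
\begin{align*}
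\re\big[(Z-Z')^*\big(\F(S_0+\sigma Z,0)-\F(S_0+\sigma Z',0)\big)\big].
\end{align*}
This expression is continuous. It is non-negative because $\F(\cdot,0)$ is a limit of maps with positive semidefinite Jacobians. Moreover, $\F(s,0)=s$ on the support of $\tilde S$, since there
\begin{align*}
|\F(s,\tau)-s|\le\delta+\frac{\delta e^{-3\delta^2/(4\tau)}}{\Pr[|\tilde S-s|<\delta/2]}
\end{align*}
whenever $\delta>0$ and $0<\tau\le2\delta^2$. The expression is thus positive when the two arguments are near two distinct support points, and $h(\sigma,0)\ne0$.

\emph{Step 2: $\liminf|c^j_j|>0$ for $j\le t$.} For $j=1$, we have $|c^1_1|=\tilde\sigma_1\to\sigma_1>0$. Suppose the claim holds for some $j<t$; then $\sigma_j>0$. By \eqref{eq:psi}, $\tau^j$ is a minimizing sequence for \eqref{eq:gamma}, and so it is bounded. Since $\setT_j$ is closed and $\bar b_j=\beta h(\tilde\sigma_j,\tau^j)$, Step~1 gives $\liminf|\bar b_j|>0$.

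By construction, $\bv P_j\bv q^{j+1}=\sqrt{\MR}\,a^{j+1}_{j+1}\bv v_{j+1}$, and $\bv P_j\bv g_j$ is within $o(\sqrt{\MR})$ of the zero-padded $j$th column of $\bv G$. The Cauchy--Schwarz inequality and \eqref{eq:stein} yield
\begin{align*}
|a^{j+1}_{j+1}|\frac{\|\bv P_j\bv g_j\|}{\sqrt{\MR}}
\ge\frac{|(\bv P_j\bv g_j)^\Herm\bv q^{j+1}|}{\MR}=|\bar b_jc^j_j|+o(1).
\end{align*}
As $\|\bv P_j\bv g_j\|^2/\MR\to\beta$, the claim for $j+1$ follows from \eqref{eq:ind}.

\emph{Step 3: averaging over the new noise.} Put $c=c^t_t$. By \eqref{eq:z} and \eqref{eq:col},
\begin{align*}
\bv z^t=\bv m+c\,[\bv P_t\bv g_t]_{1:\MT},
\end{align*}
where $\bv m$, $c$, $\tau^t$, and $\bv P_t$ are determined by $(\setF_{t-1},\bv x_t)$, because $\bv r^t$ is. Let $\varphi(s)=\E_Z[\F'(s+cZ,\tau^t)]$. We claim that, almost surely on the original probability space,
\begin{align}\label{eq:smooth}
b_t-\beta\langle\varphi(\bv m)\rangle\to0.
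\end{align}

Condition on $(\setF_{t-1},\bv x_t)$. The weights $\lambda_i=(\bv I-\bv P_t)_{ii}$ are non-negative and sum to $t$. Discard the at most $4t$ indices with $\lambda_i>1/4$. Split the other indices $i\le\MT$ into at most $4t+1$ groups of weight at most $1/2$, closing a group once its weight exceeds $1/4$. On each group, $\bv P_t\bv g_t$ has covariance $\bv I-\bv K$ with $\bv K\succeq\bv 0$ and $\det(\bv I-\bv K)\ge1-\tr\bv K\ge1/2$. Its density is therefore at most twice that of i.i.d.\ $\CN(0,1)$ entries. By Hoeffding's inequality, the sum of $\F'(z^t_i,\tau^t)-\varphi(m_i)$ over a group exceeds $\varepsilon\MT$ in modulus with probability exponentially small in $\MT$, at a rate depending only on $\varepsilon$ and $L$. The Borel--Cantelli lemma gives \eqref{eq:smooth}. This argument does not use the induction hypothesis, so we may require \eqref{eq:smooth} of the realization fixed in Section~\ref{sec:proof}.

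Finally, $\varphi(s)=\E_Z[Z^*\F(s+cZ,\tau^t)]/c$ has Lipschitz constant at most $L/|c|$, which stays bounded by Step~2. By \eqref{eq:Y}, we have $m_\ell\approx Y_t-cW_t$, and the latter is independent of $W_t$. Hence
\begin{align*}
\beta\langle\varphi(\bv m)\rangle=\beta\E[\varphi(Y_t-cW_t)]+o(1)=\bar b_t+o(1),
\end{align*}
which, with \eqref{eq:smooth}, proves \eqref{eq:ons}.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{DMM}
D.~L. Donoho, A.~Maleki, and A.~Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~106, no.~45, pp.~18914--18919, 2009.

\bibitem{JGMS}
C.~Jeon, R.~Ghods, A.~Maleki, and C.~Studer, ``Optimality of large MIMO detection via approximate message passing,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2015, pp.~1227--1231.

\bibitem{JMS}
C.~Jeon, A.~Maleki, and C.~Studer, ``On the performance of mismatched data detection in large MIMO systems,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory (ISIT)}, 2016, arXiv:1605.02324.

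\bibitem{BM}
M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, pp.~764--785, 2011.

\bibitem{Bolthausen}
E.~Bolthausen, ``An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model,'' \emph{Commun. Math. Phys.}, vol.~325, pp.~333--366, 2014.

\bibitem{FVRS}
O.~Y. Feng, R.~Venkataramanan, C.~Rush, and R.~J. Samworth, ``A unifying tutorial on approximate message passing,'' arXiv:2105.02180, 2021.

\bibitem{BMN}
R.~Berthier, A.~Montanari, and P.-M. Nguyen, ``State evolution for approximate message passing with non-separable functions,'' arXiv:1708.03950, 2017.

\bibitem{Reeves}
G.~Reeves, ``Dimension-free bounds for generalized first-order methods via Gaussian coupling,'' arXiv:2508.10782, 2025.

\bibitem{GSS}
S.~Gufler, A.~Schertzer, and M.~A. Schmidt, ``AMP algorithms and Stein's method: Understanding TAP equations with a new method,'' arXiv:2311.11924, 2023.

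\bibitem{LW}
G.~Li and Y.~Wei, ``A non-asymptotic distributional theory of approximate message passing for sparse and robust regression,'' arXiv:2401.03923, 2024.

\bibitem{Lu}
Y.~M. Lu, ``Householder Dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles,'' arXiv:2101.07464, 2021.

\bibitem{CGOC}
B.~\c{C}akmak, E.~Gkiouzepi, M.~Opper, and G.~Caire, ``Joint message detection and channel estimation for unsourced random access in cell-free user-centric wireless networks,'' arXiv:2304.12290, 2023.

\bibitem{Bartlett}
M.~S. Bartlett, ``On the theory of statistical regression,'' \emph{Proc. Roy. Soc. Edinburgh}, vol.~53, pp.~260--283, 1933.

\bibitem{BHSW}
M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth, ``The gradient complexity of linear regression,'' arXiv:1911.02212, 2019.

\bibitem{OTH}
S.~Oymak, C.~Thrampoulidis, and B.~Hassibi, ``The squared-error of generalized LASSO: A precise analysis,'' in \emph{Proc. Allerton Conf. Commun., Control, Comput.}, 2013.

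\bibitem{KRFU}
U.~S. Kamilov, S.~Rangan, A.~K. Fletcher, and M.~Unser, ``Approximate message passing with consistent parameter estimation and applications to sparse learning,'' arXiv:1207.3859, 2012.

\bibitem{MMB}
A.~Mousavi, A.~Maleki, and R.~G. Baraniuk, ``Consistent parameter estimation for LASSO and approximate message passing,'' arXiv:1511.01017, 2015.

\bibitem{KMCP}
V.~T. Kunde, A.~Mirri, J.-F. Chamberland, and E.~Paolini, ``Complex approximate message passing with non-separable denoising,'' arXiv:2604.21115, 2026.

\bibitem{JMS2}
C.~Jeon, A.~Maleki, and C.~Studer, ``Mismatched data detection in massive MU-MIMO,'' arXiv:2007.06491, 2020.

\bibitem{Billingsley}
P.~Billingsley, \emph{Convergence of Probability Measures}, 2nd~ed. Wiley, 1999.

\end{thebibliography}

\end{document}
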